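\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\kl}{kl}

\title{Optimal regret for multiplayer bandits\\ without collision information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with $K$ arms and $m$ players who cannot communicate, earn nothing when they collide, and cannot tell a collision from a zero reward.
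When $m$ is known, we give an algorithm that matches the asymptotic regret lower bound for a central controller with Bernoulli rewards, including the leading constant.
A variant also attains the centralized worst-case rate $O(\sqrt{mKT})$, up to an additive term that depends neither on the horizon $T$ nor on the means.
When $m$ is unknown, we show that the centralized bound cannot be attained, and we determine the optimal constant for distinct means.
The main tool is an error-free way of sending bits through unobserved collisions, at a cost per bit that does not grow with the horizon.
\end{abstract}

\section{Introduction.}

In the multiplayer bandit problem, several players repeatedly choose among the same arms, whose mean rewards are unknown.
Players who choose the same arm \emph{collide} and earn nothing.
The team would like to occupy the best arms, one player to each, and its \emph{regret} is the reward it loses compared with doing so from the start.
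The standard example is a group of radios that share channels without a coordinator.

We are concerned with the version in which a player sees only her own reward, so that a zero may come from the arm or from a collision.
Lugosi and Mehrabian~\cite{LM} proved the first logarithmic regret bound in this model.
Later algorithms reduced the regret by colliding on purpose in order to exchange messages~\cite{BP,SXSY,HCT}.
They protect each message against an error probability of about $1/T$, where $T$ is the number of rounds, so even a single message has a cost of order $\log T$.
This is the same order as the cost of learning the means.
Huang, Combes and Trinh~\cite{HCT}, whose logarithmic bound is the best we know of, left open whether the regret of a central controller can be attained.

We answer this question, and the answer depends on whether the players know how many they are.
\begin{enumerate}
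\item If the number of players is known, the centralized asymptotic lower bound is attained with its exact constant.
\item In the same setting, the centralized worst-case rate is attained without any logarithmic factor, up to an additive term independent of the horizon.
\item If the number of players is unknown, logarithmically many collisions are unavoidable. We find their exact asymptotic cost.
\end{enumerate}

\subsection{Models and results.}

There are $K$ arms and $m$ players, with $2\le m<K$ unless we say otherwise.
Write $[n]=\{1,\dots,n\}$.
The rewards $Y_{i,t}\in[0,1]$ are independent, and for each arm $i$ they are identically distributed with mean $\mu_i$.
In the analysis we assume $\mu_1\ge\dots\ge\mu_K$; the players share a numbering of the arms but do not know this order.
In round $t$ each player pulls an arm.
A player who is alone on arm $i$ receives $Y_{i,t}$, and a player who is not alone receives $0$.
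She observes nothing else.
The players start together and run the same algorithm with private randomness.
They have no labels and no shared randomness.

If $I$ is the set of arms pulled by exactly one player in some round, the regret of that round is
\begin{equation}\label{eq:regret}
\sum_{i\le m}\mu_i-\sum_{i\in I}\mu_i
=\sum_{i\le m,\ i\notin I}(\mu_i-\mu_m)+\sum_{i>m,\ i\in I}\Delta_i+(m-|I|)\mu_m ,
\end{equation}
where $\Delta_i=\mu_m-\mu_i$.
Let $\Delta=\Delta_{m+1}$, and let $R_T$ be the expected total regret of the first $T$ rounds.
Constants hidden by $O(\cdot)$ are absolute, except in arguments where the instance is fixed and $T\to\infty$.

Let $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and
\[
D(\mu)=\sum_{i:\ \mu_i<\mu_m}\frac{\Delta_i}{\kl(\mu_i,\mu_m)} .
\]
Anantharam, Varaiya and Walrand~\cite[Theorem~3.1]{AVW} showed that an algorithm with $R_T=o(T^\alpha)$ for all $\alpha>0$ on all Bernoulli instances satisfies
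\begin{equation}\label{eq:AVW}
\liminf_{T\to\infty}R_T/\log T\ge D(\mu)
\end{equation}
on these instances, even if one controller sees all the received rewards and moves all the players.
Our first theorem replaces the bound $O(mK\log(T)/\Delta^2)$ of~\cite[Theorem~1]{LM} by one that matches~\eqref{eq:AVW}.

\begin{theorem}\label{thm:one}
There is an algorithm, whose only inputs are $K$ and $m$, such that on every instance
\[
\limsup_{T\to\infty}R_T/\log T\le D(\mu).
\]
\end{theorem}

The algorithm does not know the horizon, and $\Delta=0$ is allowed.
A variant of it gives bounds for every horizon.

\begin{theorem}\label{thm:two}
There is a single algorithm, whose only inputs are $K$ and $m$, with the following properties.

(a) For every instance and every $T\ge2$,
\[
R_T=O\Big(\sqrt{m(K-m)T}+K^2m^3\log^4K\Big).
\]

(b) If $\Delta>0$, then for every $T\ge2$,
\[
R_T=O\Big(\sum_{i>m}\frac{\log T}{\Delta_i}+\frac K\Delta+K^2m^3\log^4K\Big).
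\]

(c) If $\Delta>0$, then $\limsup_{T\to\infty}R_T/\log T\le D(\mu)$.

Changing one parameter of the algorithm removes the term $K/\Delta$ from (b), multiplies the first term of (a) by $\sqrt{\log K}$, and preserves (c).
\end{theorem}

The order $\sqrt{mKT}$ in (a) cannot be improved in general.
If $K/m\ge8$ is an integer and $T\ge K$, then even a central controller has regret at least $\sqrt{mKT}/(16\sqrt2)$ on some instance~\cite[Theorem~2]{LKLS}.
We have not optimized the term $K^2m^3\log^4K$, and for short horizons the earlier bounds reviewed in Section~\ref{sec:related} can be smaller than ours.

Next we drop the assumption that $m$ is known.
Call an instance \emph{simple} if the rewards are Bernoulli, $1>\mu_1>\dots>\mu_K>0$, and $1\le m<K$.
Call an algorithm with inputs $K$ and $T$ \emph{consistent} if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every simple instance.
Put
\[
\beta=\frac{\mu_1+\mu_m}{\log\big(1/(1-\mu_1)\big)} .
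\]

\begin{theorem}\label{thm:three}
Suppose the players know $K$ and $T$ but not $m$.

(a) Every consistent algorithm satisfies
$\liminf_{T\to\infty}R_T/\log T\ge D(\mu)+m\beta/2$
on every simple instance with $m\ge2$.

(b) Some consistent algorithm satisfies
$\lim_{T\to\infty}R_T/\log T= D(\mu)+m\beta/2$
on every simple instance with $m\ge2$.
\end{theorem}

Note that $0<m\beta/2\le m$.
When collisions are observed, $D(\mu)$ is attainable without knowing $m$~\cite{PW}.
So either the number of players or the collision information is enough to match a central controller, but the players cannot do without both.

One question we leave open is whether a single algorithm can satisfy Theorem~\ref{thm:two}(a) and also attain $D(\mu)$ when $\Delta=0$.
Another is the optimal constant when both $m$ and $T$ are unknown.

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:sim} shows how the players can simulate a broadcast channel.
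Theorems~\ref{thm:one}, \ref{thm:two} and~\ref{thm:three} are proved in Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:three}.

\section{Related work.}\label{sec:related}

\subsection{Model with collision information.}

Rosenski, Shamir and Szlak~\cite{RSS} introduced the musical chairs procedure for separating the players.
Boursier and Perchet~\cite{BP} used deliberate collisions to send bits, and so came within a constant factor of the centralized regret, apart from communication terms.
The algorithm DPE of Proutiere and Wang~\cite{PW} attains~\eqref{eq:AVW} for distinct means.
Its coordination cost is bounded in $T$, because an observed collision delivers a bit in one round.
See~\cite{survey} for a survey.

\subsection{Model without collision information.}

Besides the bound quoted above, Lugosi and Mehrabian~\cite{LM} proved square-root bounds when a lower bound on $\mu_m$ is known or the players may leave the game.
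Boursier and Perchet~\cite{BP} and Shi, Xiong, Shen and Yang~\cite{SXSY} improved the dependence on the gaps, assuming a known positive lower bound on $\mu_K$.
Huang, Combes and Trinh~\cite{HCT} removed that assumption.
For Bernoulli rewards with $\Delta>0$, known $T$ and unknown $m$, they obtained
\[
O\Big(\sum_{i>m}\frac{\log T}{\Delta_i}+K^2m\log T+Km^2\log^2(1/\Delta)\log T\Big).
\]
For known $m$, Theorem~\ref{thm:two}(b) replaces the last two terms by terms that do not depend on $T$.
For unknown $m$ and distinct means, Theorem~\ref{thm:three} replaces them asymptotically by $(m\beta/2)\log T\le m\log T$, which is optimal.
Pacchiano, Bartlett and Jordan~\cite{PBJ} proved a logarithmic bound when collisions yield a reward with unknown mean.

As for gap-free bounds, Bubeck, Budzinski and Sellke~\cite{BBS} obtained $O(mK^{11/2}\sqrt{T\log T})$ using shared randomness and, with high probability, no collisions.
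Gan~\cite{Gan} recently obtained $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ for labeled players without shared randomness, even when an oblivious adversary chooses the rewards.
For stochastic rewards, the leading term of Theorem~\ref{thm:two}(a) is smaller by a factor of at least $m\log^2(KmT)$.

We use several ideas from these papers.
That a positive reward proves the absence of a collision is the basis of the musical chairs subroutines of~\cite{LM} and of the codes of~\cite{SXSY}.
Assigning ranks by time division, and vetoing a proposal by jamming, appear in~\cite{HCT}.
Both~\cite{HCT} and~\cite{Gan} exploit the fact that small rewards make messages slow but also make waiting cheap.
In~\cite{Gan}, as here, the listening arm ranges over all arms while the other players step aside.
The new feature of our simulation is that it makes no errors, which removes the factor $\log T$ from the cost of a message.

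\subsection{Other models.}

For a central controller, kl-UCB and Thompson sampling attain~\eqref{eq:AVW}; see~\cite{KHN,LKC}.
Our index is adapted from the single-player algorithm kl-UCB$^{++}$ of M\'enard and Garivier~\cite{MG}, which combines kl-UCB with MOSS~\cite{AB}.
We modify it so that it needs very few updates.
Zero-error transmission with a random delay is classical for channels with feedback~\cite{Bur}, and our levels resemble the synchronizers of distributed computing~\cite{Awe}.
The lower bound uses the change-of-measure method of Lai and Robbins~\cite{LR}, applied to the set of players as well as to the means.

\section{Simulating a broadcast channel.}\label{sec:sim}

We first describe an easier model, in which the players can talk and never collide.

\begin{definition}[broadcast protocol]
The players have ranks $1,\dots,m$ and execute a sequence of steps.
The description of each step is determined by the bits announced before it.
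\begin{itemize}
\item In a \emph{bit step}, a specified player, the \emph{speaker}, announces one bit to everybody. The bit may depend on her private information.
\item In a \emph{play step} $(S,\ell)$, where $S=\{s_0<\dots<s_{m-1}\}$ is a set of arms and $\ell$ is a positive integer, player $j$ pulls $s_{j+1},\dots,s_{j+\ell}$ in turn (indices modulo $m$) and sees her own rewards.
\end{itemize}
Only play steps take time, and there are infinitely many of them.
Let $R_T^0$ be the expected regret of the first $T$ rounds.
Let $B_T$ and $P_T$ be the numbers of bit steps and play steps that begin when fewer than $T$ rounds have been played.
\end{definition}

\begin{proposition}\label{prop:sim}
For every broadcast protocol there is an algorithm in our model, which does not use $T$, such that for all $T$ and all instances with $\mu_1>0$,
\[
R_T\le R_T^0+O(Km^2\log m)\cdot\big(m+\E B_T+\log(m/\mu_1)\,\E P_T\big).
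\]
\end{proposition}

A player can never be sure that somebody else is on her arm, but a positive reward makes her sure that nobody is.
So we let silence carry all the information.
A player jams to say that she is not ready, and a speaker jams the value that she does not want to send.
Nobody acts on zeros, so bad luck causes delays but no errors.

Jamming must stop during a long play step, and it must resume by the clock, since its resumption cannot be detected with certainty.
The players therefore agree on a deadline before each play step.

\subsection{The algorithm.}

Time is divided into \emph{frames} of $F=7mK$ rounds, numbered from $1$.
A frame consists of $7m$ \emph{slots} of $K$ rounds, one for each \emph{owner} $j\in[m]$ and each of seven \emph{types}.
Six types are the pairs $(c,b)$ with $b\in\{0,1\}$ and $c$ an integer modulo $3$.
The seventh type is called \emph{free}.

In the $k$th round of a slot, arm $k$ is \emph{marked}.
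A player \emph{sweeps} a slot if she pulls the marked arm in each of its rounds.
She \emph{listens} to a type by sweeping her own slot of that type, and she \emph{hears silence} if one of the rewards is positive.
She \emph{jams} a type by sweeping all the other slots of that type.

The \emph{rotation} on $S=\{s_0<\dots<s_{m-1}\}$ is the following schedule.
In a round with owner $j$ and marked arm $k$, let $u$ satisfy $s_u=k$ if $k\in S$, and let $u=0$ otherwise.
Rank $j'$ is sent to arm $s_{u+j'-j}$.
Three properties are immediate.
\begin{description}
\item[(R1)] Different ranks are sent to different arms.
\item[(R2)] Only the owner can be sent to the marked arm, and she is sent there whenever that arm is in $S$.
\item[(R3)] Over the $m$ slots of one type, each rank is sent to each arm of $S$ exactly $K$ times.
\end{description}

Each player moves through \emph{levels} $0,1,2,\dots$, changing level only between frames.
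At level $0$ she finds a rank, and level $1$ is a \emph{blank} level.
The steps of the protocol then follow in order.
A bit step becomes one \emph{bit level}.
The $r$th play step $(S_r,\ell_r)$ becomes the sequence
\[
\text{blank level, \ time stamp, \ blank level, \ waiting level, \ sampling level.}
\]
The time stamp is a run of bit levels whose speaker is player $1$.
Let $a_r$ be the first frame that she spends in this run, and define the \emph{deadlines}
\[
d_0=1,\qquad d_r=a_r+\lfloor \ell_r/F\rfloor .
\]
She announces the positive integer $w_r=a_r-d_{r-1}$ in the prefix-free code of Elias~\cite{Eli}, which uses at most $1+2\log_2w_r$ bits.
A player who has decoded it knows $d_r$.

In each frame a player obeys the following rules.
\begin{enumerate}
\item At level $0$, she sweeps all slots of types $(1,0)$ and $(1,1)$, and the free slot of a uniformly random owner $j$. Elsewhere she avoids the marked arm. If the free slot gives a positive reward, she takes rank $j$ and moves to level $1$. At level $1$ she sweeps her own free slot.
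\item At level $c\ge1$, she listens to $(c,0)$ and $(c,1)$. If she hears silence on $(c,b)$, she moves to level $c+1$. If $c$ is a bit level and she is not its speaker, she decodes the bit as $b$.
\item At level $c\ge1$, she jams $(c+1,0)$ and $(c+1,1)$.
\item If she is the speaker of level $c$ and her bit is $b$, she jams $(c,1-b)$ while she is at level $c$ or $c+1$.
\item There are two exceptions. At the waiting and sampling levels of play step $r$, rule~3 applies only from frame $d_r$ on. At the sampling level, rule~2 applies only from frame $d_r$ on, and only if her quotas (rule~7) are full at the start of the frame.
\item In the slots that she does not sweep, a ranked player follows the rotation on $S_r$, where $r$ is the last play step whose waiting level she has reached. Before the first waiting level she uses any fixed set of $m$ arms.
\item At the sampling level of play step $r$, her \emph{quota} for an arm is the number of times the protocol has her pull it in this step; this is at most $\lceil\ell_r/m\rceil$. Until the quota is full, she \emph{keeps} every reward from that arm obtained at this level either before frame $d_r$ or in a free slot. The kept rewards serve as her rewards in the protocol.
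\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:sim}.}

Lemma~\ref{lem:safe} shows that the algorithm never errs, and Lemma~\ref{lem:fast} shows that each level is passed quickly.

\begin{lemma}\label{lem:safe}
The following always hold.

(i) Ranks are distinct, and a player leaves level $c$ only after a frame in which all players are at level at least $c$. In particular, levels differ by at most one.

(ii) Every decoded bit is correct.

(iii) No kept reward is affected by a collision.
\end{lemma}

\begin{proof}
We use induction over the frames.
While somebody is at level $0$, all ranked players are at level $1$ and sweep their free slots.
So a positive reward in rule~1 shows that the rank is neither held nor being tried by anybody else.

Suppose that a player at level $c\ge1$ hears silence on $(c,b)$.
A player at level $c-1$ would have jammed this type, unless $c-1$ is a waiting or sampling level whose deadline has not been reached.
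That exception cannot apply.
If $c-1$ is a waiting level, our player does not listen before the deadline.
If it is a sampling level, she could not have left it before the deadline.
Hence all players are at level $c$ or $c+1$, which proves (i).
In particular the speaker of level $c$, if there is one, is jamming the wrong value, which proves (ii).

Finally, suppose that a player keeps a reward at the sampling level $c$ of play step $r$.
All players are at level $c-1$, $c$ or $c+1$, so they all use the rotation on $S_r$.
In a free slot they all follow it.
Before frame $d_r$ nobody is at level $c+1$, and nobody jams, since the levels $c-2$, $c-1$ and $c$ have no speaker.
By (R2), a listener departs from the rotation only to pull an arm outside $S_r$.
Now (R1) gives (iii).
\end{proof}

Whether a reward is kept is decided before it is drawn.
By (iii), the kept rewards of the pairs (rank, arm) therefore form independent i.i.d.\ sequences with the distributions of the arms.
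Together with (ii), this shows that the players carry out an exact run of the protocol.

Let $\sigma_c$ be the first frame in which all players are at level at least $c$.
If $c$ is the sampling level of play step $r$, let $\sigma_c'$ be the first frame from $\max\{\sigma_c,d_r\}$ on at whose start all quotas are full.
For the other levels let $\sigma_c'=\sigma_c$.
Put
\[
\xi_c=\sigma_{c+1}-\sigma_c'\ge0,\qquad \kappa=(2+\log m)/\mu_1 .
\]

\begin{lemma}\label{lem:fast}
(i) $\E\xi_0\le em\kappa$. For $c\ge1$, the conditional expectation of $\xi_c$ given the history before frame $\sigma_c'$ is at most $\kappa$.

(ii) If play step $r$ has first level $c_0$ and sampling level $c$, then
\[
\sigma_c'-\max\{\sigma_c,d_r\}\le7(\xi_{c_0}+\dots+\xi_{c-1}).
\]
\end{lemma}

\begin{proof}
A player who is alone on the best arm gets a positive reward with probability at least $\mu_1$.
If $v$ players are at level $0$, a given one of them finds a rank in the next frame with probability at least $(v/m)(1-1/m)^{v-1}\mu_1\ge v\mu_1/(em)$.
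Summing the reciprocals over $v$ bounds $\E\xi_0$.

Let $c\ge1$, and let $b$ be the bit of level $c$, or $0$ if it has none.
From frame $\sigma_c'$ on, a player who is still at level $c$ listens to $(c,b)$ in every frame.
The others are at level $c$ or $c+1$, so they do not jam this type, and by (R2) they avoid the marked arm in her slot.
Thus, conditionally, $\P\{\xi_c>n\}\le\min\{1,me^{-\mu_1n}\}$.
Summing over $n\ge0$ gives (i).

For (ii), let $x=\sigma_c-\sigma_{c_0}=\xi_{c_0}+\dots+\xi_{c-1}$.
Lemma~\ref{lem:safe}(i) gives $a_r>\sigma_{c_0}$, so $d_r-\sigma_c\ge\lfloor\ell_r/F\rfloor+1-x$.
By (R3), each frame in $[\sigma_c,d_r)$ offers each player $7K$ rewards from each arm of $S_r$.
Every quota is at most $7K(\lfloor\ell_r/F\rfloor+1)$, so at the start of frame $\max\{\sigma_c,d_r\}$ it lacks at most $7Kx$ rewards.
From then on the free slots supply $K$ rewards per frame.
\end{proof}

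\begin{proof}[Proof of Proposition~\ref{prop:sim}]
If $c$ is the sampling level of play step $r$, call the frames in $[\sigma_c,d_r)$ \emph{quiet}.
In these frames the players play $S_r$ without collisions.
They lie in $[a_r,d_r)$, so they contain at most $\ell_r$ rounds.
At most $m$ rewards are kept per round, so completing the first $r-1$ play steps takes at least $\ell_1+\dots+\ell_{r-1}$ rounds.
Hence step $r$ has no more quiet rounds up to time $T$ than it has rounds among the first $T$ rounds of the protocol.
The quiet frames therefore contribute at most $R_T^0$ to $R_T$.

Let $n=\lceil T/F\rceil$, and let $W$ be the number of frames in $[n]$ that are not quiet.
By Lemma~\ref{lem:fast}(ii),
\[
W\le\xi_0+8\sum_{c\ge1}\xi_c\mathbf 1\{\sigma_c'\le n\}.
\]
If $\Lambda$ is the number of levels $c\ge1$ with $\sigma_c\le n$, Lemma~\ref{lem:fast}(i) gives
\begin{equation}\label{eq:W}
\E W\le em\kappa+8\kappa\,\E\Lambda .
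\end{equation}
When $\sigma_c\le n$, all play steps that end before level $c$ were completed in fewer than $T$ rounds.
So, unless $c=1$, level $c$ belongs to a step counted by $B_T$ or $P_T$, and
\[
\Lambda\le1+B_T+5P_T+2\sum_r\log_2w_r ,
\]
where the sum runs over at most $P_T$ play steps, all with $a_r\le n$.
The intervals $[d_{r-1},a_r)$ are disjoint and contain no quiet frame, so $\sum_rw_r\le W$.
Using $\log_2w\le\log_2(32\kappa)+w/(32\kappa)$, we get
\[
\Lambda\le1+B_T+\big(5+2\log_2(32\kappa)\big)P_T+W/(16\kappa).
\]
We substitute this in~\eqref{eq:W} and rearrange, which is allowed since $W\le n$:
\[
\E W=O(\kappa)\cdot\big(m+\E B_T+\log(m/\mu_1)\,\E P_T\big).
\]
The regret of a frame is at most $Fm\mu_1$, and $Fm\mu_1\kappa=O(Km^2\log m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}.}\label{sec:one}

By Proposition~\ref{prop:sim}, it is enough to find an asymptotically optimal broadcast protocol that takes $o(\log T)$ steps.
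Ours plays the $m$ arms with the largest upper confidence bounds.
It saves steps in two ways: an estimate is updated only when the sample size reaches a sparse grid, and the rewards of an arm that is already known well enough are discarded.
We describe the versions for Theorems~\ref{thm:one} and~\ref{thm:two} together, and all lemmas of this section hold for both.

\subsection{The protocol.}

Each player replaces each reward $y$ by a private Bernoulli variable with mean $y$.
So we may assume that the rewards are Bernoulli.

Let $0^+=1$ and $n^+=n+\lceil n/\log(en)\rceil$ for $n\ge1$, and let $\cN=\{1,1^+,(1^+)^+,\dots\}$.
The map $n\mapsto n^+$ is increasing, $n^+\le2n$ for $n\ge1$, and $n^+/n\to1$.
Also $|\cN\cap[N]|=O(\log^2(2N))$.

In round $t$ the protocol plays a set $S_t$ of $m$ arms and \emph{records} some of them.
The other rewards are discarded.
Let $\muhat_{i,n}$ be the mean of the first $n$ recorded rewards of arm $i$.
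We regard these rewards as the beginning of an infinite i.i.d.\ sequence.
Whenever their number reaches some $n\in\cN$, there is a \emph{report}: each player announces, in $\lceil\log_2(n+1)\rceil$ bits, how many ones she has seen among them.
This makes $\muhat_{i,n}$ public.
Let $N_i(t)$ be the value of $n$ in the last report on arm $i$ before round $t$, or $0$ if there was none.
For every integer $n\ge0$,
\begin{equation}\label{eq:count}
\text{arm $i$ is recorded in at most $n^+$ rounds $t$ with $N_i(t)\le n$.}
\end{equation}

For a set $\cL$ of positive integers, specified below, let $\lambda(t)=\min\{\lambda\in\cL:2^\lambda>t\}$.
The rounds with $\lambda(t)=\lambda$ form \emph{epoch} $\lambda$.
Let $h=m/(K-m)$; the other tuning in Theorem~\ref{thm:two} is $h=m$.
Put
\[
f(y)=\log(e+y)+3\log\log(e+y),\qquad L_\lambda=\lambda+\log K,\qquad\gamma_\lambda=16L_\lambda^2 .
\]
For $n\ge1$ define
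\begin{align*}
U_i(n,\lambda)&=\max\big\{q\in[\muhat_{i,n},1]:\ n\kl(\muhat_{i,n},q)\le f(h2^\lambda/n)\big\},\\
V_i(n,\lambda)&=U_i(n,\lambda)+n^{-1/2},
\end{align*}
and let $V_i(0,\lambda)=\infty$.
These quantities are nondecreasing in $\lambda$.
The \emph{index} of arm $i$ in round $t$ is $V_i(t)=V_i(N_i(t),\lambda(t))$.
The set $S_t$ consists of the $m$ arms with the largest indices, with ties broken in a fixed order.

\begin{description}
\item[Version 1 (for Theorem~\ref{thm:one}).] Take $\cL=\cN$. Record $j\in S_t$ if and only if $N_j(t)\le\gamma_{\lambda(t)}$.
\item[Version 2 (for Theorem~\ref{thm:two}).] Take $\cL=\{1,2,3,\dots\}$. Record $j\in S_t$ if and only if
\[
N_j(t)\le\gamma_{\lambda(t)}\max\Big\{1,\ \max_{i\notin S_t}N_i(t)\Big\}.
\]
\end{description}

In both versions epoch $\lambda$ has between $2^{\lambda-1}$ and $2^\lambda$ rounds.
The next epoch $\lambda'$ satisfies $\lambda'\le2\lambda$ and $\lambda'/\lambda\to1$, so $\lambda(T)\sim\log_2T$.

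A play step is a maximal run of rounds, uninterrupted by reports, in which the played set and the recorded set are constant.
Between reports these sets evolve deterministically, so the length of a step is public when it begins.
The length is finite: a recorded arm eventually triggers a report, and if nothing is recorded then $\gamma_{\lambda(t)}$ eventually exceeds all the $N_j(t)$.
Thus we have defined a broadcast protocol.

\subsection{Deviations of the indices.}

We use Pinsker's inequality $\kl(p,q)\ge2(p-q)^2$, the inequality $\kl(p,r)\ge\kl(p,q)+\kl(q,r)$ for $p\le q\le r$, and the following maximal form of the Chernoff bound (see, e.g.,~\cite{MG}).

\begin{proposition}\label{prop:max}
Let $\muhat_n$ be the mean of the first $n$ terms of an i.i.d.\ Bernoulli sequence with mean $\mu$.
For real $a\ge1$ and $z,x>0$,
\begin{gather*}
\P\{\exists n\ge a:\ \muhat_n\le\mu,\ \kl(\muhat_n,\mu)\ge z\}\le e^{-az},\\
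\P\{\exists n\ge a:\ \muhat_n\ge\mu+x\}\le e^{-2ax^2}.
\end{gather*}
\end{proposition}

Say that arm $i$ is \emph{$x$-low} in round $t$ if $U_i(n,\lambda(t))<\mu_i-x$ for some $n\ge1$.

\begin{lemma}\label{lem:low}
For every arm and every $x>0$, the expected number of rounds in which the arm is $x$-low is $O(1/(hx^2))$.
\end{lemma}

\begin{proof}
Fix $t$ and $a\in\{1,2,4,\dots\}$.
Put $y=ht/(2a)$ and $g=f(y)\ge1$.
If $a\le n<2a$ and $U_i(n,\lambda(t))<\mu_i-x$, then $\muhat_{i,n}<\mu_i-x$ and $n\kl(\muhat_{i,n},\mu_i-x)>g$.
Hence $\kl(\muhat_{i,n},\mu_i)\ge g/n+2x^2$.

Cover $[a,2a)$ by at most $2g$ intervals $[b,b+a/g)$ with $b\ge a$.
On such an interval $g/n\ge(g-1)/b$.
By Proposition~\ref{prop:max}, the probability that some $n\in[a,2a)$ has $U_i(n,\lambda(t))<\mu_i-x$ is at most
\[
2g\,e^{1-g-2ax^2}\le\frac{8e\cdot e^{-2ax^2}}{(e+y)\log^2(e+y)} .
\]
The function $1/((e+y)\log^2(e+y))$ is decreasing and has integral $1$ over $y\ge0$.
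So the sum over $t\ge1$ is at most $(16e/h)\,ae^{-2ax^2}$.
Finally, the sum of $ae^{-2ax^2}$ over powers of two is at most $2\int_0^\infty e^{-2sx^2}ds=1/x^2$.
\end{proof}

Call epoch $\lambda$ \emph{good} if $V_i(n,\lambda)\le\mu_i+4\sqrt{L_\lambda/n}$ for all arms $i$ and all $n\in[2^\lambda]$.

\begin{lemma}\label{lem:good}
Epoch $\lambda$ is good with probability at least $1-e^{-3L_\lambda}$.
\end{lemma}

\begin{proof}
Since $h\le K-1$, we have $f(h2^\lambda/n)\le4\log(e+(K-1)2^\lambda)\le4L_\lambda$.
By Pinsker's inequality,
\begin{equation}\label{eq:width}
U_i(n,\lambda)\le\muhat_{i,n}+\sqrt{2L_\lambda/n}.
\end{equation}
Except with probability $K2^\lambda e^{-4L_\lambda}\le e^{-3L_\lambda}$, we have $\muhat_{i,n}\le\mu_i+\sqrt{2L_\lambda/n}$ for all $i$ and all $n\in[2^\lambda]$.
The lemma follows because $2\sqrt2+1<4$.
\end{proof}

In a good epoch $\lambda$ with $L_\lambda\ge\eps^{-2}$,
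\begin{equation}\label{eq:recorded}
j\in S_t\text{ and }V_j(t)>\mu_j+\eps\quad\Longrightarrow\quad N_j(t)\le\gamma_\lambda\text{, so $j$ is recorded.}
\end{equation}

To obtain the exact constant, exploration must displace only arms of mean $\mu_m$, and not better ones.
The next lemma ensures this.
Let $\theta_t$ be the $(m+1)$th largest index in round $t$.

\begin{lemma}\label{lem:theta}
Fix $\eps>0$, and let $\lambda\in\cL$ be large enough in terms of $K$, $m$ and $\eps$.
If epoch $\lambda$ is good, then $\theta_t\le\mu_m+2\eps$ throughout the next epoch $\lambda'$.
\end{lemma}

\begin{proof}
In every round some played arm $j$ has $\mu_j\le\mu_m$.
If $\theta_t>\mu_m+\eps$ in a round of epoch $\lambda$, then~\eqref{eq:recorded} applies to this arm.
By~\eqref{eq:count} there are at most $2K\gamma_\lambda<2^{\lambda-1}$ such rounds.
So $\theta_t\le\mu_m+\eps$ in some round of epoch $\lambda$.

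The reports after a round change only the indices of arms played in that round, so they cannot increase the $(m+1)$th largest index.
It remains to show that $U_i(n,\lambda')-U_i(n,\lambda)\le\eps$ for all $i$ and all $n\ge1$.
For $n\ge\lambda^2$ this follows from~\eqref{eq:width}, since $\sqrt{2L_{\lambda'}}/\lambda\to0$.
For $n<\lambda^2$, the ratio $\rho=f(h2^\lambda/n)/f(h2^{\lambda'}/n)\le1$ tends to $1$ uniformly in $n$.
Convexity of $\kl(\muhat_{i,n},\cdot)$ gives $U_i(n,\lambda)\ge(1-\rho)\muhat_{i,n}+\rho U_i(n,\lambda')$, so the difference is at most $1-\rho$.
\end{proof}

\subsection{Bounding the regret.}

\begin{lemma}\label{lem:asym}
On every instance, $\limsup_{T\to\infty}R_T^0/\log T\le D(\mu)$.
\end{lemma}

\begin{proof}
Fix the instance, and let $\eps>0$ be less than a quarter of every positive difference between two means.
Call a round \emph{regular} if no arm is $\eps$-low in it, and its epoch and the preceding epoch are good and large enough for~\eqref{eq:recorded} and Lemma~\ref{lem:theta}.
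The expected number of other rounds is finite, by Lemmas~\ref{lem:low} and~\ref{lem:good} and since $\sum_\lambda(2^\lambda+4^\lambda)e^{-3\lambda}<\infty$.

In a regular round, an arm with $\mu_i>\mu_m$ has $V_i(t)\ge\mu_i-\eps>\mu_m+2\eps\ge\theta_t$, so it is played.
By~\eqref{eq:regret}, the regret of the round is the sum of $\Delta_j$ over the played arms with $\mu_j<\mu_m$.

Fix such an arm $j$.
If it is played in a regular round $t\le T$, then some arm $i\le m$ is not, so $V_j(t)\ge\mu_m-\eps>\mu_j+\eps$.
By~\eqref{eq:recorded} it is recorded.
By~\eqref{eq:count} there are at most $n_j^+$ such rounds, where
\[
n_j=\sup\{n\ge0:\ V_j(n,\lambda(T))\ge\mu_m-\eps\}.
\]
Let $n_0=(1+\eps)\log(T)/\kl(\mu_j+\eps,\mu_m-2\eps)$.
For large $T$ we have $n_0\ge\eps^{-2}$ and $f(h2^{\lambda(T)})<(1+\eps)\log T$.
If $n\ge n_0$ and $\muhat_{j,n}<\mu_j+\eps$, then $U_j(n,\lambda(T))<\mu_m-2\eps$, and so $V_j(n,\lambda(T))<\mu_m-\eps$.
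Proposition~\ref{prop:max} now gives $\P\{n_j\ge n\}\le e^{-2n\eps^2}$ for $n\ge n_0$.

Since $n^+\le(1+\eps)n+O(1)$, we obtain $\E n_j^+\le(1+\eps)n_0+O(1)$, with constants depending on $\eps$.
Multiply by $\Delta_j$, sum over $j$, and let first $T\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We simulate Version~1.
If $\mu_1=0$ there is no regret, so assume $\mu_1>0$.
By~\eqref{eq:count}, each arm is recorded at most $2\gamma_{\lambda(T)}$ times in the first $T$ rounds.
For a fixed instance this is $O(\log^2T)$, so there are $O((\log\log T)^2)$ reports, each of $O(\log\log T)$ bits.
There are also $O((\log\log T)^2)$ epochs.
A play step ends only at a report or at the end of an epoch.
Proposition~\ref{prop:sim} therefore gives $R_T\le R_T^0+O((\log\log T)^3)$, and Lemma~\ref{lem:asym} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}.}\label{sec:two}

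We simulate Version~2.
Lemma~\ref{lem:finite} bounds the regret of the protocol, and Lemma~\ref{lem:steps} bounds its number of steps.
Put $H=h2^{\lambda(T)}\le2hT$ and $\phi(y)=\log(e+Hy^2)/y$.

\begin{lemma}\label{lem:finite}
For every $y>0$,
\[
R_T^0=O\Big(1+mTy+\frac m{hy}+(K-m)\phi(y)\Big).
\]
If $\Delta>0$, then also $R_T^0=O\big(m/(h\Delta)+\sum_{j>m}\phi(\Delta_j)\big)$.
\end{lemma}

\begin{proof}
Epochs that are not good contribute at most $\sum_\lambda m2^\lambda e^{-3L_\lambda}\le1$.
In each round $t\le T$ of a good epoch, match the unplayed arms $i\le m$ with the played arms $j>m$.
The regret of the round is the sum over the matched pairs of $\delta=\mu_i-\mu_j$, and $\delta\ge\Delta_j\ge\Delta$.

Consider a pair for which $\delta>0$ and $i$ is not $(\delta/2)$-low.
Then $V_j(t)\ge V_i(t)\ge\mu_j+\delta/2$.
We claim that $j$ is recorded.
Otherwise $N_j(t)>\gamma_{\lambda(t)}\max\{1,N_i(t)\}$.
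So $V_j(t)$ is finite, which forces $N_i(t)\ge1$, and
\[
V_j(t)\le\mu_j+4\sqrt{L_{\lambda(t)}/N_j(t)}\le\mu_j+N_i(t)^{-1/2}<\mu_i-\delta/2+N_i(t)^{-1/2}\le V_i(t),
\]
a contradiction.
(This is the purpose of the term $n^{-1/2}$ in the index.)

For $z\in(0,1]$ we next count the rounds $t\le T$ in which $j$ is recorded and $V_j(t)\ge\mu_j+z/2$.
By Pinsker's inequality, $V_j(n,\lambda(T))\le\muhat_{j,n}+2\sqrt{f(H/n)/n}$.
The last term is at most $z/4$ when $n\ge n_1=64f(Hz^2)/z^2$.
By Proposition~\ref{prop:max}, the largest $n$ with $V_j(n,\lambda(T))\ge\mu_j+z/2$ has expectation at most $n_1+1+8/z^2$.
By~\eqref{eq:count}, the expected number of these rounds is $O(\log(e+Hz^2)/z^2)$.

For $x\in(0,1]$, let $Q(x)$ be the number of matched pairs, over all rounds, with $\delta\ge x$.
Put $z_j=\max\{x,\Delta_j\}$.
Lemma~\ref{lem:low} and the last two paragraphs give
\[
\E Q(x)=O\Big(\frac m{h\max\{x,\Delta\}^2}+\sum_{j>m}\frac{\log(e+Hz_j^2)}{z_j^2}\Big).
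\]
The same argument gives this bound with $x$ in place of $z_j$ and of $\max\{x,\Delta\}$.
The regret in good epochs is $\int_0^1Q(x)\,dx$, and integration by parts shows that $\int_y^\infty x^{-2}\log(e+Hx^2)\,dx\le3\phi(y)$.
Integrating the displayed bound proves the second statement.
For the first, use $Q(x)\le mT$ when $x\le y$, and the bound in terms of $x$ alone when $x>y$.
\end{proof}

Let $M$ be the largest number of times that one arm is recorded in the first $T$ rounds.
Let $X$ be the number of rounds $t\le T$ with $S_t\ne[m]$.

\begin{lemma}\label{lem:steps}
We have $B_T=O(Km\log^3(2M))$, $P_T=O(K\log^2(2M))$, and $M\le3\gamma_{\lambda(T)}(X+1)$.
\end{lemma}

\begin{proof}
There are $O(K\log^2(2M))$ reports, each of $O(m\log(2M))$ bits.
This bounds $B_T$, and also the number of play steps that end at a report.

Any other play step ends at the end of an epoch.
Call an epoch \emph{active} if some arm is recorded in it by time $T$.
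If nothing is recorded in round $t$, then $S_t$ is the unique set of $m$ arms with the largest values of $N_i(t)$.
So no step ends between two consecutive epochs that are both inactive.
Now let $\lambda<\lambda(T)$ be an active epoch that contains no report.
Some arm is recorded in all its rounds, so $2^{\lambda-1}\le M$.
Hence there are $O(K\log^2(2M))$ active epochs in all, which bounds $P_T$.

Finally, every arm $i>m$ has $N_i(t)\le X$ for $t\le T$.
So in a round with $S_t=[m]$, arm $j$ is recorded only if $N_j(t)\le\gamma_{\lambda(T)}(X+1)$.
By~\eqref{eq:count}, $M\le2\gamma_{\lambda(T)}(X+1)+X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $T\ge m$ and $\mu_1\ge1/(mT)$, since otherwise $R_T\le m^2$.
For $u\ge1/2$,
\begin{equation}\label{eq:absorb}
K^2m^3\log^4(Ku)=O(u+K^2m^3\log^4K).
\end{equation}
This is clear if $u\le K^{10}$, and otherwise $K^2m^3\le\sqrt u$ and $\log^4(Ku)=O(\sqrt u)$.

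(a) Lemma~\ref{lem:finite} with $y=(hT)^{-1/2}$ gives $R_T^0=O(\sqrt{m(K-m)T})$.
Since $M\le T$, Proposition~\ref{prop:sim} and Lemma~\ref{lem:steps} give $R_T\le R_T^0+O(K^2m^3\log^4(KT))$.
Apply~\eqref{eq:absorb} with $u=\sqrt T$.

(b) Lemma~\ref{lem:finite} gives $R_T^0=O(K/\Delta+\sum_{j>m}\log(T)/\Delta_j)$.
Put $u=\log(T)/\Delta$.
Since $\E X\le R_T^0/\Delta$, Lemma~\ref{lem:steps} gives $\E M=O((Ku)^3)$.
The function $x\mapsto\log^3(e^2+x)$ is concave for $x\ge0$, so $\E\log^3(2M)=O(\log^3(Ku))$.
Also $\mu_1\ge\Delta$.
Proposition~\ref{prop:sim} now gives
\begin{equation}\label{eq:overhead}
R_T\le R_T^0+O\big(K^2m^3\log^4(Ku)\big),
\end{equation}
and~\eqref{eq:absorb} proves (b).

(c) The last term of~\eqref{eq:overhead} is $o(\log T)$, so this follows from Lemma~\ref{lem:asym}.

For the tuning $h=m$, the term $m/(h\Delta)$ equals $1/\Delta$ and is absorbed by the sum in (b).
In (a) we take $y=\sqrt{(K-m)\log(K)/(mT)}$ and get $R_T^0=O(\sqrt{m(K-m)T\log K})$.
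The rest is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}.}\label{sec:three}

A player who believes that a good arm is occupied by somebody else will leave it alone.
If that other player does not exist, the regret is linear.
The only evidence for her existence is a run of zeros, and consistency requires the run to be long.
We first make this precise, and then give an algorithm that collects just enough evidence.
Throughout this section, a simple instance is fixed and $T\to\infty$.

\subsection{Proof of Theorem~\ref{thm:three}(a).}

By a \emph{collision} we mean a round together with an arm pulled by at least two players in that round.
Give a collision on arm $i$ the \emph{weight} $\log(1/(1-\mu_i))$, and let $G$ be the total weight of all collisions.
Let $T_i$ be the number of rounds in which exactly one player pulls arm $i$.

A collision on arm $i$ contributes at least $2\mu_m+\max\{\mu_i-\mu_m,0\}\ge\mu_m+\mu_i$ to the first and third terms on the right of~\eqref{eq:regret}.
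The function $x\mapsto(\mu_m+x)/\log(1/(1-x))$ is decreasing on $(0,1)$, so this contribution is at least $\beta$ times the weight.
Hence
\begin{equation}\label{eq:split}
R_T\ge\sum_{i>m}\Delta_i\,\E T_i+\beta\,\E G .
\end{equation}

The sum is handled in the usual way.
Fix $i>m$, and raise $\mu_i$ to some $\mu'\in(\mu_m,\mu_{m-1})$.
The Kullback--Leibler divergence between the two laws of the history (all pulls and all received rewards) is $\kl(\mu_i,\mu')\,\E T_i$.
By consistency and Markov's inequality, the event $T_i\le T/2$ has probability $1-o(1)$ under the first law and at most $T^{-1+o(1)}$ under the second.
The data processing inequality gives $\kl(\mu_i,\mu')\,\E T_i\ge(1-o(1))\log T$.
Letting $\mu'$ decrease to $\mu_m$, we see that the sum in~\eqref{eq:split} is at least $(D(\mu)-o(1))\log T$.

To bound $G$, number the players from $1$ to $m$.
For a nonempty set $A$ of players, let $\P_A$ be the law of a modified game.
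In it, a player in $A$ loses her reward only if another player in $A$ pulls her arm, while the players outside $A$ are rewarded by the original rule.
Under $\P_A$, the players in $A$ play the genuine game with $|A|$ players.

Let $G_A$ be the total weight of the collisions that involve exactly one player of $A$.
At such a collision on arm $i$, that player receives $0$ with probability $1$ under $\P$ and with probability $1-\mu_i$ under $\P_A$.
The two games agree in every other respect.
Thus $\P(\omega)=e^{G_A(\omega)}\P_A(\omega)$ for every history $\omega$ with $\P(\omega)>0$.

Let $\eta=\mu_{m-1}-\mu_m$.
Let $E_A$ be the event that the regret of the players in $A$, computed as if they were the only players, is at least $\eta T/3$.
For fixed $\eps>0$, consistency gives
\[
\P\big(E_A\cap\{G_A\le(1-\eps)\log T\}\big)\le T^{1-\eps}\P_A(E_A)=o(1).
\]
Call a round \emph{optimal} if each of the best $m$ arms is pulled in it.
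Any other round has regret at least $\Delta$.
So with probability $1-o(1)$, at least $5T/6$ rounds are optimal, and $G_A>(1-\eps)\log T$ for every $A$ such that $E_A$ occurs.
Assume that this happens.

We choose a set $A_j$ for each player $j$ such that $E_{A_j}$ occurs.
If she spends at least $T/3$ optimal rounds on the arms $1,\dots,m-1$, let $A_j=[m]\setminus\{j\}$; without her, each of these rounds has regret at least $\eta$.
Otherwise she spends more than $T/2$ optimal rounds on arm $m$, which is possible for at most one player.
For this exceptional player let $A_j=\{j\}$; on her own, she has regret $\mu_1-\mu_m\ge\eta$ in each of these rounds.

A collision of two players counts in $G_{A_j}$ only if $j$ is one of the two.
A collision of three or more players counts in $G_{A_j}$ only if $j$ is exceptional.
Therefore
\[
2G\ge\sum_{j=1}^mG_{A_j}\ge m(1-\eps)\log T .
\]
As $\eps$ is arbitrary, $\E G\ge(m/2-o(1))\log T$, and~\eqref{eq:split} completes the proof. \qed

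\subsection{Algorithm for Theorem~\ref{thm:three}(b).}

The players first guess their number and the best arms in $o(\log T)$ rounds.
They then arrange themselves in a cycle and test the guess by colliding with their neighbors on the best arm.
If the cycle includes players who do not exist, at least two of its edges join a real player to a nonexistent one.
So each edge needs to supply only half of the evidence.
If anything goes wrong, the players count themselves again, slowly.

Put $\eps=(\log T)^{-1/10}$, $n=\lceil\sqrt{\log T}\rceil$ and $n'=\lceil\log^2T\rceil$.
A frame now consists of $K$ slots of $K$ rounds, with owners $1,\dots,K$ and no types.
To jam is to sweep all slots.
To listen is to sweep one's own slot and avoid the marked arm in the others.

A \emph{census of length $\ell$} takes $(K+1)\ell$ frames and starts with all players unranked.
In each of the first $\ell$ frames, ranked players listen.
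An unranked player listens as if she had a uniformly random rank in $[K]$, and takes that rank if she hears silence.
Then, for each $k\in[K]$, there are $\ell$ frames in which the player of rank $k$, if any, jams, the other ranked players listen, and unranked players avoid the marked arm.
The \emph{roster} of a ranked player consists of her own rank and of every $k$ for which she heard no silence.

Ranks are always distinct.
With probability $1-O(e^{-c\ell})$, where $c>0$ depends on the instance, the census \emph{succeeds}: all players are ranked, and every roster equals the set of ranks in use.
Indeed, in each frame an unranked player finds a rank with probability at least $\mu_1/(eK)$, and a listener who is not jammed hears silence with probability at least $\mu_1$.

A \emph{plan} consists of a nonempty set $J\subsetneq[K]$, distinct arms $s_1,\dots,s_{|J|}$, and a multiple $q\in(0,1)$ of $\eps$.
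There are $O(1/\eps)$ plans.
A \emph{vote} goes through the plans in a fixed order and spends $n$ frames on each.
In these frames, the players who approve the plan listen, and all the others jam.

The algorithm has six stages.
A player may become \emph{alarmed} along the way, and she then stays alarmed.

\begin{description}
\item[Stage 1.] Run a census of length $n$. Then, for $n$ frames, ranked players listen and the others avoid the marked arm. This gives each ranked player $n$ rewards from each arm $i$, with mean $\muhat_i$.

\item[Stage 2.] A ranked player approves a plan if $J$ is her roster, $s_1,\dots,s_{|J|}$ are her empirically best arms in order, and $3\eps\le\muhat_{s_1}-q\le6\eps$. An unranked player approves nothing. Hold a vote. Each player \emph{adopts} the first plan on which she heard silence, if there is one. Hold a second vote, in which she approves only her adopted plan. She becomes alarmed unless she hears silence in it.
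\end{description}

Stages 3--5 take $n'$ frames each.
A player who is alarmed at the start of one of them jams throughout it.
The others, unless told otherwise, follow the rotation on the arms of their plan.
Here $J$ is identified with $[|J|]$ in increasing order, and slots whose owner is outside $J$ are treated as belonging to $\min J$.
By (R2), once per frame such a player pulls $s_1$ while it is marked in her own slot.
We call these her \emph{test rounds}.

\begin{description}
\item[Stage 3.] If $|J|\ge2$, order $J$ cyclically. The stage begins with one block of
\[
d=\Big\lceil\frac{\log T}{2\log(1/(1-q))}\Big\rceil
\]
rounds for each $j\in J$. In this block, ranks $j$ and its successor pull $s_1$, and the other ranks in $J$ pull $s_2,\dots,s_{|J|-1}$, in increasing order of rank. A player who gets a positive reward from $s_1$ in a block becomes alarmed. Since $q\ge\eps$, the blocks fit in the stage when $T$ is large.

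\item[Stage 4.] A player becomes alarmed if the mean reward of her test rounds in this stage is less than $q+\eps$.

\item[Stage 5.] A player becomes alarmed if all her test rounds in this stage give reward $0$.

\item[Stage 6.] This takes $(K+1)n'$ frames. An alarmed player runs a new census of length $n'$ and lets $\widehat m$ be the size of her roster, or $1$ if she has none. Any other player continues the rotation and sets $\widehat m=|J|$.
\end{description}

After this, a player with $2\le\widehat m<K$ runs the algorithm of Theorem~\ref{thm:one} for $\widehat m$ players.
Otherwise she runs any single-player algorithm with logarithmic regret.

\subsection{Proof of Theorem~\ref{thm:three}(b).}

\begin{lemma}\label{lem:correct}
With probability $1-O(1/T)$, every player has $\widehat m=m$.
\end{lemma}

\begin{proof}
If somebody is alarmed at the start of Stage~5, she jams all test rounds, so everybody is alarmed at its end.
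The census of Stage~6 then fails with probability $O(e^{-cn'})=o(1/T)$.

Otherwise nobody was alarmed after Stage~2.
Silence in the second vote shows that all players are ranked and have adopted the same plan.
Each player's roster contains her own rank, so $J$ contains the set $J^*$ of ranks in use.
Condition on the history up to this point.
A wrong value of $\widehat m$ now requires one of the following three events.

First, $\mu_{s_1}<q$ and nobody is alarmed at the end of Stage~4.
By Proposition~\ref{prop:max} this has probability at most $e^{-2n'\eps^2}=o(1/T)$.

Second, $\mu_{s_1}\ge q$, $J\ne J^*$, and nobody becomes alarmed in Stage~3.
The cycle on $J$ both enters and leaves $J^*$, so there are two blocks in which a player is alone on $s_1$.
This event therefore has probability at most $(1-q)^{2d}\le1/T$.

Third, $\mu_{s_1}\ge q$ and the first alarm occurs in Stage~5.
This has probability at most $m(1-\eps)^{n'}=o(1/T)$.
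\end{proof}

\begin{lemma}\label{lem:cost}
The expected regret of the six stages is at most $(m\beta/2+o(1))\log T$ if $m\ge2$, and is $o(\log T)$ if $m=1$.
\end{lemma}

\begin{proof}
The stages last $O(\log^2T)$ rounds, so we may ignore events of probability $o(1/\log T)$.
Since $n\eps^2\ge(\log T)^{3/10}$, we may assume that the first census succeeds, that all the $\muhat_i$ are within $\eps$ of the means, and that in both votes every listener hears silence on every plan that nobody jams.

For large $T$, all players then approve a plan with $J=J^*$, $s_i=i$ for all $i\le m$, and $q\in[\mu_1-5\eps,\mu_1-4\eps]$.
So they all adopt the first unanimously approved plan.
It has $J=J^*$, $s_i=i$ for all $i\le m$, and $\mu_1-7\eps\le q\le\mu_1-2\eps$.
Nobody is alarmed in Stages~2 and~3.
An alarm in Stage~4 or~5 has probability $O(e^{-2n'\eps^2}+(1-\mu_1)^{n'})$, and we ignore this event too.

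Stages~1 and~2 take $O(n/\eps)=o(\log T)$ rounds.
The rotation on the best $m$ arms has no regret.
If $m\ge2$, each of the $md$ rounds in the blocks of Stage~3 has regret $\mu_1+\mu_m$, since exactly the arms $2,\dots,m-1$ are pulled by one player.
Finally, $md(\mu_1+\mu_m)=(m\beta/2+o(1))\log T$, because $q\to\mu_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
All players finish Stage~6 in the same round.
By Lemma~\ref{lem:correct}, wrong values of $\widehat m$ add $O(1)$ to the expected regret.
If all values are right, the expected regret of the remaining rounds is at most $(D(\mu)+o(1))\log T$ when $m\ge2$, by Theorem~\ref{thm:one}, and is $O(\log T)$ when $m=1$.
Together with Lemma~\ref{lem:cost}, this shows that the algorithm is consistent and that $\limsup R_T/\log T\le D(\mu)+m\beta/2$ for $m\ge2$.
Part (a) gives the reverse inequality.
\end{proof}

\begin{thebibliography}{99}\small

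\bibitem{AVW} V.~Anantharam, P.~Varaiya and J.~Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards. \emph{IEEE Trans. Automat. Control} 32 (1987), 968--976.

\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem{Awe} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32 (1985), 804--823.

\bibitem{BP} E.~Boursier and V.~Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.

\bibitem{survey} E.~Boursier and V.~Perchet. A survey on multi-player bandits. \emph{J. Mach. Learn. Res.} 25 (2024).

\bibitem{BBS} S.~Bubeck, T.~Budzinski and M.~Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. \emph{COLT}, 2021.

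\bibitem{Bur} M.~V.~Burnashev. Data transmission over a discrete channel with feedback: random transmission time. \emph{Problems Inform. Transmission} 12 (1976).

\bibitem{Eli} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans. Inform. Theory} 21 (1975), 194--203.

\bibitem{Gan} C.~Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

\bibitem{HCT} W.~Huang, R.~Combes and C.~Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. \emph{COLT}, 2022. arXiv:2103.13059.

\bibitem{KHN} J.~Komiyama, J.~Honda and H.~Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. \emph{ICML}, 2015.

\bibitem{LR} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. in Appl. Math.} 6 (1985), 4--22.

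\bibitem{LKLS} T.~Lattimore, B.~Kveton, S.~Li and C.~Szepesv\'ari. TopRank: a practical algorithm for online stochastic ranking. \emph{NeurIPS}, 2018. arXiv:1806.02248.

\bibitem{LKC} A.~Luedtke, E.~Kaufmann and A.~Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. arXiv:1606.09388.

\bibitem{LM} G.~Lugosi and A.~Mehrabian. Multiplayer bandits without observing collision information. \emph{Math. Oper. Res.} 47 (2022). arXiv:1808.08416.

\bibitem{MG} P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017. arXiv:1702.07211.

\bibitem{PBJ} A.~Pacchiano, P.~Bartlett and M.~I.~Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. \emph{ALT}, 2023. arXiv:2111.04873.

\bibitem{PW} A.~Proutiere and P.-A.~Wang. An optimal algorithm for multiplayer multi-armed bandits. arXiv:1909.13079, 2019.

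\bibitem{RSS} J.~Rosenski, O.~Shamir and L.~Szlak. Multi-player bandits: a musical chairs approach. \emph{ICML}, 2016.

\bibitem{SXSY} C.~Shi, W.~Xiong, C.~Shen and J.~Yang. Decentralized multi-player multi-armed bandits with no collision information. \emph{AISTATS}, 2020. arXiv:2003.00162.

\end{thebibliography}
\end{document}
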